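# Learning from Any Efficient Bandit Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing inverse bandit methods rely on a model of the demonstrator. We show that a regret guarantee can take the place of that model. Consider a Gaussian bandit with any linear structure, and an unknown learner that satisfies a mild uniformity condition. If its regret is within a factor $1+\varepsilon$ of the Graves–Lai bound, its pull counts determine its internal gap estimates with weighted relative error $\varepsilon/2$, up to lower-order terms. The weights are the dual weights of the bound, and they are all positive in a $K$-armed bandit. The constant $1/2$ is optimal, even for an observer who knows the algorithm. This yields a sharp threshold. Every such learner with excess regret $o(\sqrt{\log T})$ reveals its posterior over the gaps of positive weight in total variation, whereas any positive multiple of $\sqrt{\log T}$ is enough to prevent this. We also classify the limit laws of the pull counts at the threshold, and show that Thompson sampling and $\Phi$-LITE sampling lie below it.

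## 1 Introduction

Every day a colleague buys lunch from one of the food trucks outside your office. You never taste the food and you do not know how they choose. You only see where they queue, and you trust that they are very good at learning from experience. After many lunches, how much of what they know about the trucks do you know too?

This is the problem of *learning from a bandit learner*, as posed by Petriconi, Menet and Vernade (2026). An observer sees actions but no rewards, and wants the learner's internal estimates of the suboptimality gaps. Their method needs a demonstrator close to a known sampling rule, together with estimates of its sampling probabilities. It applies on rounds where two arms both have substantial probability, and they conclude that stable inversion ends when the policy concentrates.

We assume nothing about the sampling rule, and we work after the policy has concentrated. A learner must collect a certain amount of evidence against each rival of the best arm, and a learner with nearly optimal regret cannot afford to collect more. The amount of evidence is therefore known to the observer. The number of pulls it took to collect that evidence then reveals what the learner saw.

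Our first contribution makes this quantitative. One estimator, `iCOUNT`, recovers the internal gaps with a relative error of at most half the demonstrator's relative excess regret (Theorem 1). Below an excess regret of order $\sqrt{\log T}$, this error is negligible compared with the learner's own uncertainty. The observer then obtains the learner's posterior, and confidence intervals as short as the learner's (Corollary 1).

Our second contribution is a matching converse. A learner can spend its excess regret on concealment, and no observer then beats `iCOUNT` even by a constant factor (Theorem 2). At the threshold, a convolution theorem describes all possible limit laws of the pull counts (Theorem 3).

Section 5 exhibits demonstrators below the threshold. They include $\Phi$-LITE sampling, for which Petriconi et al. (2026) note that no regret guarantee was available.

## 2 Preliminaries

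There are $K$ arms. Their mean vector $\theta$ lies in a known linear subspace $\Theta\subseteq\mathbb R^K$ of dimension $d\ge2$, on which no two coordinates coincide identically. The case $\Theta=\mathbb R^K$ is the *unstructured* bandit, and other subspaces give finite-armed linear bandits.

In round $t\le T$ the learner pulls $a_t$ and receives $r_t\sim\mathcal N(\theta_{a_t},1)$. It may randomize and may know $T$. We write $N_a(t)$ for the pull counts, $\Delta_a=\max_b\theta_b-\theta_a$ for the gaps, and
$$\mathrm{Reg}_T(\theta)=\sum_a\Delta_a\,\mathbb E_\theta N_a(T),\qquad L:=\log T .$$
Let $\Theta^\circ$ be the set of instances with a unique best arm $a^*$.

Beliefs are formed from a fixed Gaussian prior with mean $\mu_0$ and support $\Theta$, which may be correlated. We denote by $\mu_T$ the posterior mean after $T$ rounds. The learner need not use this posterior to act.

### 2.1 Optimal regret and binding arms

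For $\theta\in\Theta^\circ$ and $a\ne a^*$, set
$$\Theta_0=\{u\in\Theta:u_{a^*}=0\},\qquad U_a=\{u\in\Theta_0:u_a=\Delta_a\}.$$
A perturbation in $U_a$ leaves the best arm unchanged and raises arm $a$ to its level. The optimal regret grows as $c(\theta)L$ (Graves and Lai, 1997; Lattimore and Szepesvári, 2017), where
$$c(\theta)=\min\Big\{\sum_{b\ne a^*}\eta_b\Delta_b\ :\ \eta\ge0,\ \ \tfrac12\sum_{b\ne a^*}\eta_bu_b^2\ge1\ \text{ for all }u\in\textstyle\bigcup_aU_a\Big\}.\tag{1}$$
We have $c(\theta)>0$ because $d\ge2$, and $c(\lambda\theta)=c(\theta)/\lambda$ for $\lambda>0$.

**Lemma 2.1.** There are weights $w_a\ge0$ with $\sum_{a\ne a^*}w_a=c(\theta)$, and vectors $u^a\in U_a$ for the arms with $w_a>0$, such that
$$\tfrac12\sum_aw_a(u^a_b)^2\le\Delta_b\quad\text{for every arm }b.\tag{2}$$
Let $w(\theta)$ be the least-norm such weight vector and $\eta(\theta)$ the least-norm minimizer of (1). There is an open set $\Omega\subseteq\Theta^\circ$, with null complement in $\Theta$, on which $w$ and $\eta$ are $C^2$ and the support of $\eta$ is locally constant.

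Put $\pi_a=w_a/c(\theta)$, and call arm $a$ *binding* if $\pi_a>0$. In the unstructured case $w_a=2/\Delta_a$ and $u^a=\Delta_ae_a$, so every suboptimal arm is binding.

### 2.2 TS and LITE sampling

Thompson sampling (TS) draws a vector from the posterior and pulls its largest coordinate. The rule $\Phi$-LS (Menet et al., 2025; Petriconi et al., 2026) pulls arm $a$ with probability $\Phi((\mu_a-\kappa)/\sigma_a)$. Here $\mu_a$ and $\sigma_a$ are the current posterior mean and standard deviation, $\Phi$ is the standard normal CDF, and $\kappa$ normalizes the probabilities.

## 3 Problem Formulation

The observer knows $\Theta$ and the noise level, and sees one trajectory $a_1,\dots,a_T$. It is not given the rewards, the prior, the algorithm or the sampling probabilities. We place one condition on the demonstrator $\mathcal A$.

**Assumption 3.1 (Regular learner).** For every bounded $B\subset\Theta$ there are constants $C,p$ such that $\mathbb E_\theta N_a(T)\le C(L/\Delta_a)^p$ for all $\theta\in B$, all suboptimal $a$ and all $T\ge3$.

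The usual finite-time bounds of the form $C\log T/\Delta_a^2+C$ imply this. It weakens the condition under which Garivier et al. (2019) study second-order regret terms.

**Objective.** As in Petriconi et al. (2026), the reference arm $\hat a^*$ is the most-pulled arm, and the targets are the internal gaps
$$\Delta^{\mathcal A}_{a,T}=\mu_{\hat a^*,T}-\mu_{a,T}.$$

**Definition 3.1 (Excess regret and inversion error).** The relative excess regret of the learner, and the error of estimates $\hat\Delta_a$, are
$$\varepsilon_T(\theta)=\frac{\mathrm{Reg}_T(\theta)}{c(\theta)L}-1,\qquad \mathcal E_T(\theta)=\sum_{a\ne a^*}\pi_a\,\mathbb E_\theta\min\Big\{1,\frac{|\hat\Delta_a-\Delta^{\mathcal A}_{a,T}|}{\Delta_a}\Big\}.$$

The learner's own uncertainty about a binding gap has order $L^{-1/2}$. Recovering its beliefs, as distinct from the true gaps, therefore means achieving $\mathcal E_T=o(L^{-1/2})$.

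**Related work.** Guo et al. (2022) estimate true gaps from known UCB and elimination algorithms. Guha et al. (2024) treat phased elimination in linear bandits. Guo et al. also ask whether an algorithm-agnostic estimator exists, and observe that $C\sqrt{\log T/N_a(T)}$ is inconsistent when regret is optimal only up to constants. In the unstructured case, `iCOUNT` is essentially that estimator with $C=\sqrt2$.

Its consistency for asymptotically optimal learners follows from the law of large numbers for pull counts implicit in Lai and Robbins (1985); see also Fan and Glynn (2021). Consistency gives no information at the scale $L^{-1/2}$. Finer analyses have treated particular algorithms: Fan and Glynn (2022) prove central limit theorems for TS and UCB, and Han (2026) describes the pull dynamics of TS. Ma et al. (2026) study the trade-off between regret and inference when rewards are observed. There, extra regret buys precision. Here it buys concealment.

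## 4 `iCOUNT`: Inverting an Unknown Learner

### 4.1 Inversion in an idealized setting

Take two arms and suppose the mean of the better one is known. After $n$ pulls of the other arm, with empirical gap $\bar\Delta$, the log-likelihood ratio against a tie is $n\bar\Delta^2/2$. An idealized learner stops exploring when this equals $L$. The observer can then solve for $\bar\Delta=\sqrt{2L/n}$, which is $\sqrt{2L}$ times a standard deviation that depends on the actions only.

**Algorithm 1 (`iCOUNT`).**

1. Compute the counts $N_b=N_b(T)$ and the reference arm $\hat a^*$.
2. Compute the posterior covariance $\hat\Gamma$ of the gaps $(\theta_{\hat a^*}-\theta_a)_a$ under a standard Gaussian prior on $\Theta$. Its diagonal entries are
$$\hat s_a^2=\max_{u\in\Theta\setminus\{0\}}\frac{(u_a-u_{\hat a^*})^2}{\sum_b(1+N_b)u_b^2}.$$
3. Return $\hat\Delta_a=\sqrt{2L}\,\hat s_a$.

In the unstructured case, $\hat s_a^2=(1+N_a)^{-1}+(1+N_{\hat a^*})^{-1}$.

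### 4.2 Inversion for every regular learner

The proofs for this section are in Appendix A.

**Theorem 1.** Let $\mathcal A$ be regular and let $B\subset\Theta^\circ$ be compact. There is a constant $C$ such that, for all large $T$ and all $\theta\in B$, `iCOUNT` satisfies
$$\mathcal E_T(\theta)\le\Big(\frac12+C\sqrt{\frac{\log L}{L}}\Big)\Big(\varepsilon_T(\theta)+\frac{C\log L}{L}\Big).$$
Moreover, with probability at least $1-C/L$, every arm satisfies $\hat\Delta_a\le\Delta^{\mathcal A}_{a,T}+C(\log L)/L$, whether or not it is binding.

For an anytime learner, the theorem applies at every sufficiently late round. The proof has two parts. A uniform version of the Lai–Robbins change of measure shows that the evidence against each arm is rarely below $L-C\log L$. Inequality (2) shows that its weighted mean is at most $(1+\varepsilon_T)L$. Together these force the evidence to concentrate near $L$.

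**Corollary 1 (Posterior recovery).** Let $\mathcal A$ be regular, and suppose $\mathrm{Reg}_T(\theta)\le c(\theta)L+o(\sqrt L)$ at some $\theta\in\Theta^\circ$.

1. Let $J$ be a set of binding arms whose coordinates are linearly independent on $\Theta_0$. Let $\Pi^J_T$ be the learner's posterior law of $(\theta_{\hat a^*}-\theta_a)_{a\in J}$. Then
$$\mathbb E_\theta\,\mathrm{TV}\big(\Pi_T^J,\ \mathcal N(\hat\Delta_J,\hat\Gamma_{JJ})\big)\to0.$$
2. For every binding arm, $(\hat\Delta_a-\Delta_a)/\hat s_a\Rightarrow\mathcal N(0,1)$.

In the unstructured case $J$ can be the set of all suboptimal arms, so the counts determine the whole posterior over gaps. Part 2 gives confidence intervals for the true gaps without observing any reward. For unstructured TS and UCB, it is equivalent to the marginal limit laws of Fan and Glynn (2022).

### 4.3 The price of concealment

**Theorem 2.** Let $B\subset\Omega$ be a closed ball of positive radius. Let $\varepsilon=\varepsilon(T)$ satisfy $\varepsilon\to0$ and $\varepsilon L/\log L\to\infty$. There is a regular learner with $\sup_{\theta\in B}\varepsilon_T(\theta)\le\varepsilon$ for large $T$, such that the following holds for every observer, including one that knows the algorithm and the prior.

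1. The average error satisfies
$$\frac1{\mathrm{vol}(B)}\int_B\mathcal E_T(\theta)\,d\theta\ge\Big(\frac12-o(1)\Big)\varepsilon .$$
The same bound holds when the targets are the true gaps.
2. Suppose $\liminf\varepsilon\sqrt L>0$, and fix a suboptimal arm. The expected total variation error in estimating the learner's posterior for its gap, averaged over $B$, is bounded away from zero.

Theorems 1 and 2 identify the worst-case inversion error as $(\frac12+o(1))\varepsilon$ for every linear structure. This covers all excess regrets between $\omega(\log\log T)$ and $o(\log T)$. In the worst case, nothing is gained from knowing the algorithm or the order of the pulls. Part 2 shows that $o(\sqrt L)$ in Corollary 1 cannot be replaced by $\rho\sqrt L$ for any $\rho>0$.

The concealing learner tosses one private coin. On tails, it shrinks its rewards and adds noise that restores their variance. It then behaves exactly as it would on heads in a rescaled instance.

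### 4.4 At the threshold

**Theorem 3.** Let $\Theta=\mathbb R^K$, let $\mathcal A$ be regular, and let $O$ be an open set of instances with unique best arm $1$. Suppose that for every $\theta\in O$,
$$\rho(\theta):=\limsup_T\frac{\mathrm{Reg}_T(\theta)-c(\theta)L}{\sqrt L}<\infty,$$
and that $Y_T:=\big((N_a(T)-2L/\Delta_a^2)/\sqrt L\big)_{a\ne1}$ converges in law. Then, for almost every $\theta\in O$, the limit is the law of $Z+W$, where $Z$ and $W$ are independent and
$$Z\sim\mathcal N\big(0,\mathrm{diag}(8/\Delta_a^4)\big),\qquad W\ge0,\qquad\sum_a\Delta_a\mathbb EW_a\le\rho(\theta).$$
Conversely, every integrable $W\ge0$ arises from a regular learner with $\rho(\theta)\le\sum_a\Delta_a\mathbb EW_a$.

Thus the Gaussian limit of Fan and Glynn (2022) is a convolution factor of every such limit. A learner can only blur it with nonnegative noise, and it pays for the mean of that noise in regret.

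## 5 Demonstrators Below the Threshold

The next two propositions are proved in Appendix B.

**Proposition 1.** Let $\Theta=\mathbb R^K$. With independent Gaussian priors, TS and $\Phi$-LS are regular. Both satisfy $\mathrm{Reg}_T(\theta)\le c(\theta)L+O(1)$, uniformly on compact subsets of $\Theta^\circ$.

First-order optimality of Gaussian TS is classical (Lattimore and Szepesvári, 2020, Ch. 36). What we need here is the size of the remainder. By Theorem 1, `iCOUNT` recovers the internal gaps of either algorithm with error $O(\log\log T/\log T)$, without being told which one is running.

**Proposition 2.** For every $\Theta$ and every compact $B\subset\Omega$, some regular learner satisfies $\mathrm{Reg}_T(\theta)\le c(\theta)L+O(\log L)$ uniformly on $B$.

This learner is the building block for Theorem 2.

## 6 Conclusion

Excess regret measures how much of its beliefs a bandit learner can keep from an observer. The exchange rate is exactly one half, and a formula in the pull counts attains it. Below an excess of order $\sqrt{\log T}$, publishing the actions of a $K$-armed learner amounts to publishing its posterior over the gaps.

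**Limitations and future work.** The results are asymptotic in $\log T$ and assume Gaussian noise of known variance. For non-binding arms of a structured bandit, we prove only a one-sided bound. Our concealing learner knows the horizon, and the exact constant for learners that must conceal at all times remains open.

## Appendix A. Proofs of Section 4

Throughout, $T$ is large, $\theta$ ranges over a compact subset of $\Theta^\circ$, and its best arm is labelled $1$. Constants $C$ may change from line to line. They depend only on the compact set, $\Theta$, the prior and the constants in Assumption 3.1.

Let $S_{b,n}$ be the sum of the first $n$ noise variables of arm $b$. Write $N_b=N_b(T)$ and $S_b=S_{b,N_b}$, with $S_b^2/N_b=0$ if $N_b=0$. The Euclidean product and norm are $u\cdot v$ and $|u|$, while
$$\langle u,v\rangle=\sum_bN_bu_bv_b,\qquad\|u\|^2=\langle u,u\rangle .$$
Let $Q_0$ be the prior precision form on $\Theta$. Fix $f\in\Theta$ with $f_1=1$, taking $f=0$ if the first coordinate vanishes on $\Theta$. For $u\in\Theta$, put $u^0=u-u_1f\in\Theta_0$. For $u\in\Theta_0$, the log-likelihood ratio of the history is
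$$\ell(u):=\log\frac{d\mathbb P_\theta}{d\mathbb P_{\theta+u}}=\tfrac12\|u\|^2-u\cdot S .$$

### A.1 Every regular learner collects enough evidence

**Lemma A.1.** There are $M=L^{O(1)}$ and an event $\mathcal G$ of probability at least $1-C/L$ on which:

(a) $N_b\le M$ and $S_b^2\le CN_b\log L$ for $b\ne1$, and $S_1^2\le4N_1L$. In particular, $N_1\ge T/2$ and $\hat a^*=1$.

(b) $|u|\le C\|u\|/\sqrt L$ for all $u\in\Theta$.

(c) $\ell(u)\ge L-C\log L$ for all $u\in\bigcup_aU_a$.

*Proof.* Let $R=2\Delta_{\max}$. Take $p\ge1$ from Assumption 3.1, for a bounded set containing every $\theta+u$ with $|u|_\infty\le R+1$. Put $M=L^{p+1}$. Markov's inequality and Gaussian union bounds over $n\le M$ and $n\le T$ give (a) with probability at least $1-C/L$.

Let $\delta=1/M$, and define
$$\mathcal U=\{u\in\Theta_0:\ |u|_\infty\le R,\ \max_{a\ne1}(u_a-\Delta_a)\ge0\},$$
$$\mathcal U'=\{u\in\Theta_0:\ |u|_\infty\le R+1,\ \max_{a\ne1}(u_a-\Delta_a)\ge\delta\}.$$
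For $u\in\mathcal U'$, arm $1$ has gap at least $\delta$ under $\theta+u$. Hence
$$\mathbb E_\theta\big[\mathbf 1\{N_1\ge T/2\}e^{-\ell(u)}\big]=\mathbb P_{\theta+u}(N_1\ge T/2)\le C(LM)^p/T .$$
Integrate with respect to Lebesgue measure on $\Theta_0$ and apply Markov's inequality. With probability at least $1-C/L$, both (a) and $\int_{\mathcal U'}e^{-\ell(u)}du\le L^C/T$ hold. Call this event $\mathcal G$.

On $\mathcal G$, the function $\ell$ is $CM$-Lipschitz on $\{|u|_\infty\le R+1\}$. Given $u\in\mathcal U$, the sup-norm ball in $\Theta_0$ of radius $\delta$ around $(1+2\delta/\Delta_{\min})u$ lies in $\mathcal U'$. This ball has volume at least $L^{-C}$, and $\ell\le\ell(u)+C$ on it. Therefore
$$\ell(u)\ge L-C\log L\quad\text{for all }u\in\mathcal U.\tag{3}$$

By (a) and Cauchy–Schwarz, $|u\cdot S|\le C\|u\|\sqrt{\log L}$ on $\Theta_0$. If $u\in\Theta_0$ has $|u|_\infty=\Delta_{\max}$, then one of $\pm u$ lies in $\mathcal U$, and (3) forces $\|u\|^2\ge L$. By homogeneity,
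$$\|u\|^2\ge L|u|_\infty^2/\Delta_{\max}^2\quad\text{on }\Theta_0 .$$
If $|u|_\infty>R$, this gives $\|u\|^2\ge4L$ and hence $\ell(u)\ge L$. Together with (3), this proves (c).

Finally, every $u\in\Theta$ satisfies
$$|u_1|\le\sqrt{2/T}\,\|u\|,\qquad\|u^0\|\le\|u\|+C\sqrt M|u_1|\le(1+T^{-1/3})\|u\|.\tag{4}$$
This extends the bound from $\Theta_0$ to $\Theta$ and proves (b). ∎

On $\mathcal G$, define $\bar u\in\Theta_0$ by $\langle v,\bar u\rangle=v\cdot S$ for all $v\in\Theta_0$. Set
$$\bar\Delta_a=\Delta_a-\bar u_a,\qquad\bar s_a=\max_{u\in\Theta_0\setminus\{0\}}u_a/\|u\| .$$
These are the least-squares gap and its standard deviation when $\theta_1$ is known. Lemma A.1 gives
$$\|\bar u\|^2\le C\log L,\qquad|\bar u|\le C\sqrt{(\log L)/L},\qquad\bar s_a\le C/\sqrt L.\tag{5}$$

**Lemma A.2.** On $\mathcal G$, every $a\ne1$ satisfies $|\hat\Delta_a-\sqrt{2L}\,\bar s_a|\le C/L$ and $|\Delta^{\mathcal A}_{a,T}-\bar\Delta_a|\le C/L$.

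*Proof.* Restricting the maximum that defines $\hat s_a$ to $\Theta_0$ and using (b) gives $\hat s_a\ge(1-C/L)\bar s_a$. Conversely, (4) gives
$$u_a-u_1\le u_a^0+C|u_1|\le(\bar s_a+CT^{-1/3})\|u\| .$$
With (5), this proves the first claim.

Let $x=\mu_T-\theta$. The normal equations are
$$\langle v,x\rangle+Q_0(v,x+\theta-\mu_0)=v\cdot S\qquad(v\in\Theta).$$
Taking $v=x$ and using (a) and (b) gives $\|x\|\le C\sqrt L$. Hence $|x|\le C$ and $|x_1|\le C\sqrt{L/T}$. For $v\in\Theta_0$ it follows that
$$|\langle v,x^0-\bar u\rangle|=|x_1\langle v,f\rangle+Q_0(v,x+\theta-\mu_0)|\le C(M|x_1|+1)|v|\le C|v| .$$
Taking $v=x^0-\bar u$ and using (b) gives $|x^0-\bar u|\le C/L$. Since $\Delta^{\mathcal A}_{a,T}=\Delta_a-x_a^0+O(|x_1|)$, the second claim follows. ∎

### A.2 Proof of Theorem 1

Work on $\mathcal G$, and let $U_a\ne\emptyset$. Since $\ell(u)=\frac12\|u-\bar u\|^2-\frac12\|\bar u\|^2$,
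$$\min_{u\in U_a}\ell(u)=LV_a-\tfrac12\|\bar u\|^2,\qquad V_a:=\frac{\bar\Delta_a^2}{2L\bar s_a^2}.\tag{6}$$
Lemma A.1(c) gives $V_a\ge1-C(\log L)/L$. As $\sqrt{2L}\,\bar s_a=\bar\Delta_aV_a^{-1/2}$, Lemma A.2 yields the one-sided bound. That bound also holds when $U_a=\emptyset$, because then $\bar s_a=0$.

For a binding arm, (5) and (6) give $LV_a\le\ell(u^a)+C\log L$. We have $1-y^{-1/2}\le(y-1)/2$ for $y\ge1$. With the lower bound on $V_a$, this gives
$$|1-V_a^{-1/2}|\le\tfrac12(V_a-1)+C(\log L)/L .$$
Define $X_a=(\ell(u^a)-L+C_0\log L)\mathbf 1_{\mathcal G}$. For a large enough constant $C_0$, we have $X_a\ge0$, and on $\mathcal G$,
$$\frac{|\hat\Delta_a-\Delta^{\mathcal A}_{a,T}|}{\Delta_a}\le\frac{\bar\Delta_a}{\Delta_a}\cdot\frac{X_a}{2L}\le\Big(\frac12+C\sqrt{\frac{\log L}L}\Big)\frac{X_a}L.\tag{7}$$

The negative part of $\ell(u^a)$ has mean at most $\mathbb Ee^{-\ell(u^a)}=1$, and $L\,\mathbb P(\mathcal G^c)\le C$. Thus $\mathbb EX_a\le\mathbb E\ell(u^a)-L+C\log L$. Since $\mathbb ES_b=0$, inequality (2) gives
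$$\sum_aw_a\mathbb E\ell(u^a)=\sum_b\mathbb EN_b\cdot\tfrac12\sum_aw_a(u_b^a)^2\le\mathrm{Reg}_T(\theta).$$
Dividing by $c(\theta)=\sum_aw_a$, we obtain
$$\sum_a\pi_a\mathbb EX_a\le L\,\varepsilon_T(\theta)+C\log L.\tag{8}$$
The event $\mathcal G^c$ contributes at most $C/L$ to $\mathcal E_T$. Combining this with (7) and (8) proves the theorem. ∎

### A.3 Proof of Corollary 1

By (8), $X_a=o_P(\sqrt L)$ for every binding arm. By (7), $\hat\Delta_a-\Delta^{\mathcal A}_{a,T}=o_P(L^{-1/2})$.

*Part 1.* The posterior precision forms of the learner and the observer are $\|u\|^2+Q_0(u,u)$ and $\|u\|^2+|u|^2$. By Lemma A.1(b), they agree up to a factor $1+O(1/L)$. So do the two covariance matrices, in the Loewner order.

By the independence assumption, every $x\in\mathbb R^J$ satisfies
$$x^\top\hat\Gamma_{JJ}x\ge\max_{u\in\Theta_0\setminus\{0\}}\frac{(\sum_{a\in J}x_au_a)^2}{\|u\|^2+|u|^2}\ge\frac{|x|^2}{C(1+\max_{b\ne1}N_b)} .$$
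The regret bound gives $\max_{b\ne1}N_b=O_P(L)$. The Kullback–Leibler divergence between the two Gaussians therefore tends to zero in probability. Pinsker's inequality and bounded convergence finish the proof.

*Part 2.* We have $\ell(u^a)=L+o_P(\sqrt L)$. By (5) and (6), both $V_a$ and $\|u^a\|^2/(2L)$ tend to $1$ in probability. The martingale $u^a\cdot S$ has Gaussian increments of bounded variance and total conditional variance $\|u^a\|^2$. The martingale central limit theorem gives $u^a\cdot S/\sqrt{2L}\Rightarrow\mathcal N(0,1)$.

Let $g\in\Theta_0$ satisfy $\langle g,u\rangle=u_a$ on $\Theta_0$, so that $\|g\|=\bar s_a$. The minimizer in (6) is $v=\bar u+\bar\Delta_ag/\bar s_a^2$. By Lemma A.1(c),
$$\tfrac12\|u^a-v\|^2=\ell(u^a)-\ell(v)=o_P(\sqrt L).$$
Using (5), we get
$$u^a\cdot S=\langle v,\bar u\rangle+o_P(\sqrt L)=\sqrt{2LV_a}\;\bar u_a/\bar s_a+o_P(\sqrt L).$$
Thus $\bar u_a/\bar s_a\Rightarrow\mathcal N(0,1)$. Finally, $\hat\Delta_a-\Delta_a=-\bar u_a+o_P(L^{-1/2})$, while $\sqrt{2L}\,\hat s_a$ and $\sqrt{2L}\,\bar s_a$ both tend to $\Delta_a$ in probability. ∎

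### A.4 Proof of Theorem 2

*The learner.* Let $\mathcal B$ be the learner of Proposition 2 for a compact neighbourhood of $B$ in $\Omega$. Put
$$\gamma=\varepsilon-C_1\big(\varepsilon^2+(\log L)/L\big)=(1-o(1))\varepsilon,\qquad\lambda=1-\gamma .$$
Toss a private fair coin. On heads, run $\mathcal B$. On tails, run $\mathcal B$ on the rewards
$$r_t'=\lambda r_t+\sqrt{1-\lambda^2}\,\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. In both cases, beliefs are formed from the true rewards.

On tails at $\theta$, the sequence $(a_t,r'_t)$ has exactly the law that $(a_t,r_t)$ has on heads at $\lambda\theta$. So the learner is regular. On $B$, its regret is
$$\tfrac12\mathrm{Reg}^{\mathcal B}_T(\theta)+\tfrac1{2\lambda}\mathrm{Reg}^{\mathcal B}_T(\lambda\theta)\le\tfrac12(1+\lambda^{-2})c(\theta)L+C\log L .$$
For $C_1$ large enough, this is at most $(1+\varepsilon)c(\theta)L$.

*Same actions, different beliefs.* Condition on tails at $\theta$. Let $\mu'$ and $\Delta'_a$ be the posterior mean and internal gaps computed from the $r'_t$. We have $r_t-r'_t=\gamma\theta_{a_t}+\zeta_t$, where $\zeta_t$ is fresh Gaussian noise of variance $\gamma^2+1-\lambda^2=2\gamma$.

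Put $\Xi_b=\sum_{t:a_t=b}\zeta_t$ and $y=\mu_T-\mu'-\gamma\theta$. Subtracting the two sets of normal equations gives
$$\langle v,y\rangle+Q_0(v,y)=v\cdot\Xi-\gamma Q_0(v,\theta)\qquad(v\in\Theta).$$
Apply Lemma A.1 to $\mathcal B$ at $\lambda\theta$. A union bound over $n\le M$ gives $\Xi_b^2/N_b=O_P(\gamma\log L)$ for $b\ne1$. Also $\Xi_1^2/N_1=O_P(\gamma)$, because $\mathbb E\Xi_1^2\le2\gamma T$ and $N_1\ge T/2$.

Taking $v=y$ and using Lemma A.1(b) gives $|y|=O_P(\sqrt{\gamma(\log L)/L})=o_P(\gamma)$. Hence, uniformly on $B$,
$$\Delta^{\mathcal A}_{a,T}-\Delta'_a=(1+o_P(1))\,\gamma\Delta_a .\tag{9}$$

*Part 1.* Fix an observer. Let $E_a^{\rm h}(\theta)$ and $E_a^{\rm t}(\theta)$ be its expected truncated relative errors for arm $a$, given heads and given tails. In the tails run at $\theta$, its error against $\Delta_a'$, normalized by $\lambda\Delta_a$, has truncated mean $E_a^{\rm h}(\lambda\theta)$. The triangle inequality and (9) give
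$$E_a^{\rm t}(\theta)+E_a^{\rm h}(\lambda\theta)\ge(1-o(1))\gamma .$$
The same holds for the true gaps, which differ by exactly $\gamma\Delta_a$. A change of variables gives
$$\int_B\mathcal E_T\ge\frac{\lambda^d}2\sum_a\int_{B\cap\lambda^{-1}B}\min\{\pi_a(\theta),\pi_a(\lambda\theta)\}\big(E_a^{\rm t}(\theta)+E_a^{\rm h}(\lambda\theta)\big)\,d\theta .$$
The weights are continuous on $B$ and sum to one. The right side is therefore at least $(\frac12-o(1))\gamma\,\mathrm{vol}(B)$.

*Part 2.* The two posteriors for gap $a$ are Gaussian with the same variance. With probability tending to one, this variance is at most $C/L$, by Lemma A.1(b). If $\liminf\gamma\sqrt L>0$, then (9) keeps their total variation distance bounded away from zero. Repeat the triangle inequality and the integration with this loss. ∎

### A.5 Proof of Theorem 3

Let $D=\mathrm{diag}(8/\Delta_a^4)$. Since $\ell(u^a)=N_a\Delta_a^2/2-\Delta_aS_a$, we have $Y_T=Z_T+W_T$, where
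$$Z_{T,a}=\frac{2S_a}{\Delta_a\sqrt L},\qquad W_{T,a}=\frac{2(\ell(u^a)-L)}{\Delta_a^2\sqrt L}.$$
As $N_a/L\to2/\Delta_a^2$ in probability, Kolmogorov's maximal inequality lets us replace $N_a$ by $\lfloor2L/\Delta_a^2\rfloor$ in $S_{a,N_a}$, with error $o_P(\sqrt L)$. Hence $Z_T\Rightarrow\mathcal N(0,D)$. By (8) and Fatou's lemma, $W_T$ is tight, and every limit point $W$ satisfies $W\ge0$ and $\sum_a\Delta_a\mathbb EW_a\le\rho(\theta)$.

The rest adapts the almost-everywhere form of Hájek's (1970) theorem (van der Vaart, 1998, Ch. 8), using Bickel's characteristic-function argument. Let $\varphi_T(\theta,x)=\mathbb E_\theta e^{ix\cdot Y_T}$, and let $\varphi(\theta,x)$ be its limit.

Fix $h$ with $h_1=0$. By dominated convergence and continuity of translation in $L^1$, $\varphi_T(\theta+h/\sqrt L,x)\to\varphi(\theta,x)$ in $L^1_{\rm loc}(O)$. Along one subsequence, this convergence holds for almost every $\theta$ and all rational $h,x$. Fix such a $\theta$, and pass to a further subsequence along which $(Z_T,W_T)\Rightarrow(Z,W)$.

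Put $k_a=4h_a/\Delta_a^3$. Moving from $\theta$ to $\theta+h/\sqrt L$ shifts the centering of $Y_T$ by $k+o(1)$. The log-likelihood ratio of the new instance against the old one is
$$\sum_a\Big(\frac{h_aS_a}{\sqrt L}-\frac{h_a^2N_a}{2L}\Big)=k^\top D^{-1}Z_T-\tfrac12k^\top D^{-1}k+o_P(1).$$
The likelihood ratios and their limit all have mean one, so they are uniformly integrable. Therefore
$$\varphi(\theta,x)=\mathbb E\exp\big(ix\cdot(Z+W-k)+k^\top D^{-1}Z-\tfrac12k^\top D^{-1}k\big)$$
for a dense set of real $k$. The right side is entire in $k$, so we may take $k=-iDx$. This gives
$$\varphi(\theta,x)=e^{-x^\top Dx/2}\,\mathbb Ee^{ix\cdot W}$$
for rational $x$, and for all $x$ by continuity. This is the claimed convolution.

For the converse, draw $W$ and pull each arm $a\ne1$ exactly $\lfloor\min\{W_a\sqrt L,L\}\rfloor$ times. Discard these rewards and run TS for the remaining rounds. By Proposition 1 and (8), the TS phase has $W_T\to0$ in probability. The limit law, regularity and the bound on $\rho$ follow. ∎

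## Appendix B. Proofs of Section 5

### B.1 Proof of Proposition 1

Let $\theta$ range over a bounded set. Let arm $1$ be optimal and let arm $a$ have gap $\Delta>0$. Write $\nu_b$ for the prior precision of arm $b$, and $m_{b,n}$ for its posterior mean after $n$ pulls. Define
$$F_{b,n}(y)=\Phi\big(\sqrt{\nu_b+n}\,(m_{b,n}-y)\big),\qquad\omega_n(y)=1/F_{1,n}(y)-1,\qquad z=\sqrt{2L}.$$

*Step 1: an inequality shared by both rules.* For every $y$, the sampling probabilities satisfy
$$p_{a,t}\le F_{a,N_a(t-1)}(y)+p_{1,t}\,\omega_{N_1(t-1)}(y).\tag{10}$$
For TS this is the argument of Agrawal and Goyal (2013). If arm $a$ is pulled, then either its sample exceeds $y$ or all samples are at most $y$. The second event has probability $\prod_b(1-F_b(y))$, while $p_{1,t}\ge F_1(y)\prod_{b\ne1}(1-F_b(y))$.

For $\Phi$-LS, if $\kappa\ge y$ then $p_{a,t}\le F_a(y)$. Otherwise $p_{1,t}\ge F_1(y)$, so $p_{a,t}\le1-p_{1,t}\le p_{1,t}\,\omega(y)$.

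Each value of $N_1(t-1)$ accompanies at most one pull of arm $1$. Thus, summed over the rounds with $N_1(t-1)\ge n_0$, the last term of (10) has expectation at most $\sum_{n\ge n_0}\mathbb E\omega_n(y)$.

*Step 2: for $x\ge0$, $\ \mathbb E\omega_n(\theta_1-x)\le C(n+1)e^{-x\sqrt n/2}$.* Let $g=1/\Phi-1$ and $V=\sqrt{\nu_1+n}\,(m_{1,n}-\theta_1)$. Since $(\log g)'=-\Phi'/(\Phi(1-\Phi))\le-\frac12$, it suffices to show $\mathbb Eg(V)\le C(n+1)$.

Mills' ratio gives $g(V)\le C(1+|V|)e^{V^2/2}$. The variable $V$ is Gaussian, with mean $\nu_1(m_{1,0}-\theta_1)/\sqrt{\nu_1+n}$ and variance $n/(\nu_1+n)$. Hence
$$\mathbb Ee^{V^2/2}=\sqrt{1+n/\nu_1}\;e^{\nu_1(m_{1,0}-\theta_1)^2/2}.$$
Under the law tilted by $e^{V^2/2}$, the mean and standard deviation of $V$ are $O(\sqrt{n+1})$. The claim follows.

*Step 3: counting indices with little evidence.* Let $y=\theta_a+x$ with $0<x\le\Delta$. Let $\mathcal I(y)$ be the set of $n\ge0$ with $\sqrt{\nu_a+n}\,(y-m_{a,n})<z$. We claim that $\mathbb E|\mathcal I(y)|\le(2L+C)/x^2$.

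Membership implies $nx-S_{a,n}<z\sqrt{\nu_a+n}+C$. For $n\ge z^2/(4x^2)$, the right side is at most $z'\sqrt n$, where $z'=z+C/z$. The probability of membership is then at most $\Phi(z'-x\sqrt n)$. For smaller $n$, it is at most $1\le\Phi(z'-x\sqrt n)+\Phi(-z/2)$. An integral comparison gives $\sum_n\Phi(z'-x\sqrt n)\le1+(z'^2+1)/x^2$, and $z^2\Phi(-z/2)$ is bounded. This proves the claim.

*Step 4: regularity.* Let $y_0=\theta_1-\Delta/4$. Outside $\mathcal I(y_0)$ we have $F_{a,n}(y_0)\le1/T$. Steps 1–3 give
$$\mathbb EN_a(T)\le\mathbb E|\mathcal I(y_0)|+1+\sum_n\mathbb E\omega_n(y_0)\le C(L\Delta^{-2}+\Delta^{-4}).\tag{11}$$

*Step 5: the remainder.* Now let $\theta$ range over a compact subset of $\Theta^\circ$, and put $y_1=\theta_1-1/L$. Call $n$ *exceptional* if $n\in\mathcal I(y_1)$ or $m_{a,n}>\theta_1-\Delta/2$. By Step 3 and Gaussian tails, the expected number of exceptional indices is at most $2L/\Delta^2+C$.

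For any other $n$, we have $F_{a,n}(y_1)\le1/T$. We also have $y_0-m_{a,n}\ge(y_1-m_{a,n})/2$, so $F_{a,n}(y_0)\le T^{-1/4}$.

Apply (10) with $y_0$ while $N_1(t-1)<L^3$, and with $y_1$ afterwards. By (11), the first phase lasts $O(L^3)$ rounds in expectation. The expected number of pulls of arm $a$ at non-exceptional indices is therefore at most
$$CL^3T^{-1/4}+\sum_n\mathbb E\omega_n(y_0)+1+\sum_{n\ge L^3}\mathbb E\omega_n(y_1).$$
This is $O(1)$ by Step 2. Hence $\mathbb EN_a(T)\le2L/\Delta^2+C$. ∎

### B.2 Proof of Proposition 2

The learner tracks the plug-in solution of (1), in the spirit of Lattimore and Szepesvári (2017) and Combes et al. (2017).

Choose $\delta_0>0$ so that the closed $\delta_0$-neighbourhood $B^+$ of $B$ lies in $\Omega$. On $B^+$, the map $\eta$ and its first two derivatives are bounded, and its nonzero coordinates are bounded away from zero. Let $\hat\theta_t\in\Theta$ be the least-squares estimate. Let $\langle\cdot,\cdot\rangle_t$, $\|\cdot\|_t$ and $S(t)$ refer to the first $t$ rounds, and put $L'=L+5K\log L$. For small $T$, run TS. Otherwise proceed as follows.

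1. Pull each arm $\lceil C_1\log L\rceil$ times. Let $\hat a$ be the best arm of the resulting estimate, and pull it until it has $\lceil L^4\rceil$ pulls.
2. While $\hat\theta_t\in B^+$ has best arm $\hat a$ and $h_t:=\min_{b:\eta_b(\hat\theta_t)>0}N_b(t)/\eta_b(\hat\theta_t)<L'$, pull a minimizing arm. This ends after $O(L)$ pulls, at a time $\tau$.
3. If $\|\theta'-\hat\theta_\tau\|_\tau^2\ge2L+9K\log L$ for every $\theta'\in\Theta$ under which $\hat a$ is suboptimal, commit to $\hat a$. Otherwise run unstructured TS from scratch.

*Regularity.* We always have $\|\hat\theta_t-\theta\|_t^2\le\sum_bS_b(t)^2/N_b(t)$. There are $O(L^{4K})$ possible count vectors at time $\tau$, and $\mathbb P(\chi_K^2\ge x)\le Cx^{K/2}e^{-x/2}$ for $x\ge1$. So the learner commits to a suboptimal arm with probability at most $C/T$, at every $\theta\in\Theta$. With (11), this proves regularity.

*A good event.* Let $\theta\in B$. Let $\mathcal H$ be the event that
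$$|S_{b,n'}-S_{b,n}|\le6\sqrt{(n'-n)\log L}\quad\text{for all }b\text{ and }0\le n<n'\le\lceil L^4\rceil .$$
Then $\mathbb P(\mathcal H^c)\le CL^{-10}$. On $\mathcal H$, from the end of the initial pulls of all arms until $\tau$,
$$\|\hat\theta_t-\theta\|_t^2\le36K\log L,\qquad|\hat\theta_t-\theta|\le\delta:=\sqrt{36K/C_1}.$$
We require $\delta\le\delta_0$. Then $\hat a=1$, the support $J$ of $\eta(\hat\theta_t)$ is constant, and $N_b(\tau)\ge L'\eta_b(\hat\theta_\tau)$ for $b\ne1$.

*The test succeeds on $\mathcal H$.* Let $\tilde\Delta_a$ be the gaps of $\hat\theta_\tau$. Feasibility in (1) gives $|v_a|\le\tilde\Delta_a\|v\|_\tau/\sqrt{2L'}$ for $v\in\Theta_0$. As in (4), every $u\in\Theta$ has $|u_1|\le\|u\|_\tau/L^2$ and $\|u^0\|_\tau\le(1+CL^{-3/2})\|u\|_\tau$. Hence
$$|u|\le\frac{C\|u\|_\tau}{\sqrt L},\qquad u_a-u_1\le(1+CL^{-3/2})\frac{\tilde\Delta_a\|u\|_\tau}{\sqrt{2L'}}.\tag{12}$$
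If arm $1$ is suboptimal under $\theta'$, then $u=\theta'-\hat\theta_\tau$ has $u_a-u_1\ge\tilde\Delta_a$ for some $a\ne1$. So $\|u\|_\tau^2\ge2L'-o(1)$, and the learner commits.

The fallback is thus used only on $\mathcal H^c$. With the bound on wrong commitments, $\mathcal H^c$ contributes $O(1)$ to the regret.

*The overshoot on $\mathcal H$.* Let $b\in J$ maximize $N_b(\tau)-L'\eta_b(\hat\theta_\tau)$, and call the maximum $x^*\ge0$. The last pull of $b$ occurs in step 2, say in round $t+1$. Put $k=\tau-t$. For $v\in\Theta$, the normal equations give
$$\langle v,\hat\theta_\tau-\hat\theta_t\rangle_\tau=v\cdot(S(\tau)-S(t))-\big(\langle v,\hat\theta_t-\theta\rangle_\tau-\langle v,\hat\theta_t-\theta\rangle_t\big).$$
By (12) and the Lipschitz property of $\eta$,
$$L'|\eta(\hat\theta_\tau)-\eta(\hat\theta_t)|\le x:=C_2\big(\sqrt{k\log L}+k\delta\big).$$

We have $N_b(\tau)-1=h_t\eta_b(\hat\theta_t)$. Since $h_t<L'$, this gives $x^*\le1+x$. Since $x^*\ge0$, it also gives $h_t\ge L'-C(1+x)$. Every $b'\in J$ therefore satisfies
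$$L'\eta_{b'}(\hat\theta_\tau)-C(1+x)\le N_{b'}(t)\le N_{b'}(\tau)\le L'\eta_{b'}(\hat\theta_\tau)+1+x .$$
Summing over $J$ gives $k\le C_3(1+x)$. For large $T$, the constants $C_2$ and $C_3$ do not depend on $C_1$. Choose $C_1$ so that $C_2C_3\delta\le\frac12$. Then $k$ and $x^*$ are $O(\log L)$.

Suboptimal arms outside $J$ receive only their initial pulls. Hence
$$N_b(\tau)=L'\eta_b(\hat\theta_\tau)+O(\log L)\qquad(b\ne1).\tag{13}$$

*The bias.* On $\mathcal H$, (12) gives $|\hat\theta_\tau-\theta|^2\le C(\log L)/L$. So (13) gives $N_b(\tau)=L\eta_b(\theta)+O(\sqrt{L\log L})$. For unit vectors $v\in\Theta_0$, the normal equations become
$$L\sum_{b\ne1}\eta_b(\theta)v_b(\hat\theta_\tau-\theta)_b=v\cdot S(\tau)+O(\log L).$$
By optional stopping, $v\cdot S(\tau)$ has mean zero and second moment $O(L^4)$. Cauchy–Schwarz on $\mathcal H^c$ then gives $\mathbb E[v\cdot S(\tau)\mathbf 1_{\mathcal H}]=O(1)$.

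Let $\beta=\mathbb E[(\hat\theta_\tau-\theta)\mathbf 1_{\mathcal H}]$, and note that $|\beta_1|\le1/L$. By feasibility in (1), the form $\sum_b\eta_b(\theta)v_b^2$ is uniformly positive definite on $\Theta_0$. Taking $v$ proportional to $\beta^0$ gives $|\beta|\le C(\log L)/L$.

Finally, (13) and a second-order expansion of $\eta$ at $\theta$ give
$$\mathrm{Reg}_T(\theta)\le L'\Big(c(\theta)+C|\beta|+\frac{C\log L}L\Big)+C\log L\le c(\theta)L+C\log L .\qquad∎$$

## Appendix C. Technical Lemma

*Proof of Lemma 2.1.* For $U_a\ne\emptyset$, let $I_a(\eta)=\inf_{u\in U_a}\frac12\sum_b\eta_bu_b^2$, and set $w_a=0$ for the other arms. Each $I_a$ is finite, concave and positively homogeneous, with $I_a(\eta)\ge\eta_a\Delta_a^2/2$. Slater's condition holds, so Lagrange duality gives $w\ge0$ with
$$c(\theta)=\sum_aw_a+\inf_{\eta\ge0}\Big(\eta\cdot\Delta-\sum_aw_aI_a(\eta)\Big).$$
By homogeneity, the infimum is zero. Thus $\sum_aw_a=c(\theta)$, and
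$$\sum_aw_aI_a(\eta)\le\eta\cdot\Delta\quad\text{for all }\eta\ge0.\tag{14}$$

Apply Sion's minimax theorem with $\eta$ in the simplex. It shows that (14) is equivalent to
$$\inf_{(u^a)}\max_{b\ne a^*}\Big(\tfrac12\sum_aw_a(u_b^a)^2-\Delta_b\Big)\le0 .$$
The infimum is attained by coercivity, which gives (2). The equivalence also shows that the admissible weights form a compact convex set, as do the minimizers of (1). Both least-norm elements therefore exist and are unique.

The graphs of $w$ and $\eta$ are defined by first-order formulas over the reals, so they are semialgebraic by the Tarski–Seidenberg theorem. By $C^2$ cell decomposition (van den Dries, 1998, Ch. 7), $\Theta^\circ$ is a finite union of cells. On each cell, both maps are $C^2$, and the best arm and the support of $\eta$ are constant. Let $\Omega$ be the union of the open cells. The remaining cells have lower dimension, and $\Theta\setminus\Theta^\circ$ lies in finitely many hyperplanes, so the complement of $\Omega$ is null. ∎
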